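# ROReL: Model-Based Offline Reinforcement Learning with Unlearnable Gaussian Model Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for model-based offline reinforcement learning (RL) typically require a model that is accurate wherever a good policy goes. We show that accuracy is unnecessary when the model error is Gaussian. Our dynamics are an unknown member of a finite class plus a Gaussian process of known kernel, drawn once and then fixed. The noise level, reward and initial distribution are known, and the logging procedure comes from a finite family. With high probability over the draw and the data, our algorithm competes with every covered policy in a finite policy class. Up to logarithms, the number of episodes it needs is linear in the coverage coefficient and the log-cardinalities, polynomial in the horizon, state dimension and inverse accuracy, and **independent of the kernel's effective dimension**.

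The guarantee holds in two regimes. With Gaussian transition noise, it holds for every bounded kernel, at a cost linear in the inverse noise variance. At any noise level, including deterministic and unstable systems, it holds when the comparator randomizes one action coordinate and the kernel has a Matérn factor of fixed order in that coordinate. It applies even when learning the dynamics would take exponentially many samples. Lower bounds show that, for deterministic systems, neither of the last two conditions nor the randomness of the error can be dropped.

## 1 Introduction

Offline RL asks for a good policy from a fixed log of interactions. The model-based approach fits the dynamics and plans in the fitted model, with a safeguard against exploiting its mistakes. In MOReL, Kidambi et al. [1] declare a state-action pair *known* if the model is provably accurate there, and send all other pairs to an absorbing HALT state. The loss against a comparator is then governed by the model's error on known pairs and by how soon the comparator reaches an unknown pair.

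This argument needs the known region to be large. In high dimension, a nonparametric model may be inaccurate almost everywhere until the dataset is exponentially large. A parametric model keeps its approximation error forever. Moreover, a Gaussian model of a deterministic system, the combination used in MOReL's experiments, has total variation error one at every pair. We therefore ask: *can offline RL succeed when the dynamics cannot be learned?*

It can when the part missed by the model class is a Gaussian process. An error that affects only a few rollouts has little effect on a policy's value, however large it is. The harmful errors are those shared by many rollouts, and a covering dataset also sees those many times. Two things make this hard to prove. Errors determine where a rollout goes next, and a rollout can meet the same error twice and cancel it, exposing a much smaller one.

**Our Contributions:** We introduce ROReL (Revealment-based Offline Reinforcement Learning). All results concern the setting of Section 3, with a known kernel and noise level and finite model, policy and logger classes.

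- **A different halting rule.** ROReL halts rollouts so that no single direction of posterior uncertainty is visible to many of them. With high probability, its value approximately lower bounds the true value of every policy in the class. This needs no condition on the kernel, the noise or coverage.
- **Sample complexity without effective dimension.** In either regime described in the abstract, polynomially many episodes give a hitting-time guarantee of the form in [1]. There is no approximation-error term. The time in question is when the comparator leaves the *covered* region, whether or not the model is accurate there.
- **Lower bounds.** With transition noise, the linear dependence on the product of coverage and policy log-cardinality is necessary. Without it, dropping the kernel condition, the action noise, or the randomness of the error makes the sample complexity unbounded.

## 2 Related Work

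**Model-based offline RL.** The bounds of Ross and Bagnell [3], MOReL [1] and MOPO [2] contain the one-step model error. Uehara and Sun [4] compete with any covered policy when the class contains the true model. The closest results concern kernel dynamics. Chang et al. [5] obtain error $\tilde O(H^2 (d^*)^2\sqrt{dC/n})$ for dynamics in a reproducing kernel Hilbert space (RKHS) with constant-order noise. Here $H$ is the horizon, $C$ measures coverage, and $d^*$ is the effective dimension. The kernel bounds in [4, 6] also depend on the spectrum.

Our bound has no such dependence, allows dynamics outside the RKHS, and extends to zero noise. It does not subsume these results. They hold for each fixed system, allow unrestricted comparators and weaker coverage, and have better rates when $d^*$ is small.

**Deterministic and Bayesian models.** Jiang [7] explains why total variation bounds do not describe deterministic models trained by least squares. Lipschitz analyses require discounting to outweigh expansion [8], and worst-case errors can compound exponentially [9]. Gaussian processes are a standard description of model discrepancy [11] and of unknown dynamics [12]. Bayesian offline RL with long rollouts is studied in [13].

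**Techniques.** Revealment, and its use to control variance through independent runs, come from Boolean query complexity [14]. Lemma 6 is a Gaussian version with exponential tails, similar in spirit to presampling of random oracles [15]. The halting rule adapts spectral filtering [16], which Goel et al. [17] use for abstention under distribution shift. Lemma 7 is a variant of known kernel sampling bounds [18]. Our second lower bound hides a global signal behind local masks, in the spirit of [10].

## 3 Problem Formulation

**Dynamics.** States lie in a standard Borel space and actions in a Borel subset of $\mathbb R^m$. Executing $z=(s,a)$ produces an outcome $y\in\mathbb R^d$ and a next state
$$
y=f^*(z)+G(z)+\sigma\zeta,\qquad s'=\Psi(z,y).
$$
The measurable map $\Psi$ is known; the usual choice is $\Psi(z,y)=s+y$. The function $f^*$ is an unknown member of a finite class $\mathcal F$ of measurable functions. The noise $\zeta\sim\mathcal N(0,I_d)$ is fresh at each step, and $\sigma\ge0$ is known.

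The coordinates of $G$ are independent centered Gaussian processes with a known measurable kernel $k$, whose RKHS $(\mathcal H,\|\cdot\|)$ is separable. The same $G$ is used at every step of every episode. When $\sigma=0$, the system is deterministic.

**Value.** The reward $r(z)\in[0,1]$, discount $\gamma$ and initial distribution are known. Policies may depend on the history, and $\Pi$ is a finite policy class. The value in the realized system is
$$
J(\pi)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^t r(z_t)\,\Big|\,G\Big]=\mathbb E[r(z_N)\mid G],
$$
where $N$ is an independent time with $\Pr(N\ge t)=\gamma^t$. Fix $\epsilon\in(0,1/3]$ and $\delta\in(0,1)$, and let $H=\lceil\log(1/\epsilon)/(1-\gamma)\rceil$.

**Offline data.** A *logger* generates an episode of at most $L$ records $(z,y)$. It chooses each $z$ from the episode's earlier records and private randomness. This includes rollouts of arbitrary policies, mixtures of policies, and independent transitions from a fixed distribution. The logger may be selected from a fixed finite family $\mathcal B$ *after seeing $G$*. The learner needs only an upper bound on $|\mathcal B|$.

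The dataset has $n$ episodes, independent given $G$, and $D_i$ denotes the first $i$. For the analysis, the logger also marks one pair in each episode. Let $\mu$ be the law of that pair given $G$. Marking step $t$ with probability proportional to $\gamma^t$ gives the truncated discounted occupancy.

**Definition 1 (Coverage).** Let $T^\pi_{\mathcal U}$ be the first time that $\pi$ selects a pair in $\mathcal U$ in the realized system. For $C\ge1$, the policy is *$C$-covered outside $\mathcal U$* if
$$
(1-\gamma)\sum_{t<H}\gamma^t\Pr(z_t\in\cdot\,,\ t<T^\pi_{\mathcal U}\mid G)\le C\mu(\cdot).
$$
It is *$C$-covered* if this holds with $\mathcal U=\emptyset$.

**Gaussian conditioning.** Let $m_{f,D}$ and $k_D$ be the posterior mean and kernel of $f+G$ given records $D$, using pseudoinverses when necessary. Put $v_D(z)=k_D(z,z)+\sigma^2$. The RKHS $\mathcal H_D$ of $k_D$ has norm
$$
\|h\|_D^2=\|h\|^2+\sigma^{-2}\sum_{z\in D}h(z)^2 .
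$$
For $\sigma=0$, this means that $h$ must vanish on $D$. Throughout, $0/0=0$.

For a sequence $\tau$ of pairs, let $\Gamma_D(\tau)$ be its $k_D$-Gram matrix plus $\sigma^2I$. Define
$$
Q_D(h;\tau)=\sup_c\ \{2c^\top h(\tau)-c^\top\Gamma_D(\tau)c\},
$$
summed over coordinates if $h$ is vector-valued. This equals $h(\tau)^\top\Gamma_D(\tau)^{-1}h(\tau)$ when the inverse exists. It measures how visible a change $h$ in the dynamics is along $\tau$.

The quantity $Q_D(h;\tau)$ is nondecreasing as pairs are added to $\tau$, and is at most $\|h\|_D^2$. For $\Delta=f-f^*$, write $\Delta_D=m_{f,D}-m_{f^*,D}$. If $Q_\emptyset(\Delta;D)<\infty$, the Schur complement formula gives
$$
Q_\emptyset(\Delta;(D,\tau))=Q_\emptyset(\Delta;D)+Q_D(\Delta_D;\tau).\tag{1}
$$

## 4 Algorithmic Framework

Set
$$
\ell=\log\frac{26\,n|\mathcal F||\Pi||\mathcal B|}{\delta},\qquad
\theta=\frac{\epsilon^4}{3600\,H^2d^2\ell}.
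$$

> **Algorithm 1: ROReL**
>
> 1. Form the set $\hat{\mathcal F}$ of plausible models.
> 2. For each $\pi\in\Pi$, $f\in\hat{\mathcal F}$ and $0\le i<n$, build the pessimistic MDP from $D_i$ and the list in Lemma 1. Call its value $\hat J(\pi,f,i)$.
> 3. Put $\hat J(\pi)=\min_{f\in\hat{\mathcal F}}\max_{i<n}\hat J(\pi,f,i)$.
> 4. Return an $\epsilon_\pi$-maximizer $\pi_{\rm out}$ of $\hat J$ over $\Pi$.

**Learning the dynamics model:** Let $\mathrm{Loss}(f)=Q_\emptyset(y-f;D_n)$, where $y-f$ denotes the vector of residuals. Up to a constant, this is twice the negative log marginal likelihood. The set $\hat{\mathcal F}$ contains the models whose loss is within $2\ell$ of the minimum.

**Measuring shared uncertainty:** A *probe* is a randomized procedure that adaptively executes at most $H$ pairs, observes their outcomes, and returns a payoff in $[0,1]$. Let $\mathbb E_{f,D}$ denote expectation when the dynamics are drawn from the posterior $(m_{f,D},k_D)$.

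**Definition 2 (Revealment).** If $\tau$ is the sequence of pairs that a probe executes, its *revealment* under $(f,D)$ is
$$
\sup_{\|h\|_D\le1}\mathbb E_{f,D}\,Q_D(h;\tau).
$$

The supremum is outside the expectation. Revealment can thus be small even if every rollout meets large uncertainty, provided different rollouts meet different uncertainty.

**Pessimistic MDP construction:** Halting depends on the policy and on the rollout so far.

**Definition 3 (Pessimistic MDP).** Take a list $h_1,\dots,h_q$ of unit vectors in $\mathcal H_D$. Draw $N$ and independent uniform thresholds $U_1,\dots,U_q\in[0,1]$. Follow $\pi$ for $\min(N,H)$ steps, but move to HALT instead of executing $z_t$ if
$$
Q_D(h_j;z_0,\dots,z_t)>U_j\quad\text{for some }j.
$$
The payoff is $r(z_N)$ if $N<H$ and HALT was not reached, and is zero otherwise. The value is the expected payoff under $\mathbb E_{f,D}$.

**Lemma 1 (A short list suffices).** For every $\pi,f,D$, some list of at most $2H/\theta$ vectors makes the revealment of this probe at most $\theta$.

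**Planning:** As in [1], we assume a planning oracle. Here it carries out steps 3 and 4.

### 4.1 Theoretical Results

Write $a^1$ for the first action coordinate. Two pairs are *$\lambda$-far* if their values of $a^1$ differ by at least $\lambda$. Let $\beta,\kappa,\nu\ge1$.

**Definition 4 (Noisy policy, localizable kernel).** A policy is *$\beta$-noisy* if $a^1$ has conditional density at most $\beta$ given any history. A kernel is *$(\kappa,\nu)$-localizable* if, for every $z$ and $\lambda\in(0,1]$, there is a function $\chi$ such that:

- $|\chi|\le1$ and $\chi(z)=1$;
- $\chi$ vanishes at all pairs $\lambda$-far from $z$;
- $\|\chi h\|\le\kappa\lambda^{-\nu}\|h\|$ for all $h\in\mathcal H$.

Gaussian policies with a variance floor are noisy. For integer $\nu$, let $k_\nu$ be the one-dimensional Matérn correlation of smoothness $\nu-\frac12$. For **any** kernel $k'$, the product $k'(z,z')\,k_\nu(a^1-a'^1)$ is $(\kappa,\nu)$-localizable, with $\kappa$ depending only on $k_\nu$ (Appendix A.3). Tensor-product Matérn kernels are an example.

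We consider two regimes, each with constants $M$ and $\Lambda$.

- **(A) Transition noise.** Here $\sigma>0$ and $k(z,z)\le1$. Put $M=1+\sigma^{-2}$ and $\Lambda=1+\log M$.
- **(B) Action noise.** Here $\sigma\ge0$ is arbitrary, $k$ is $(\kappa,\nu)$-localizable, and the comparator is $\beta$-noisy. Put $M=H\kappa^2(\beta H^2/\epsilon)^{2\nu}$ and $\Lambda=\log\big(\kappa^2(2\beta HnL/\epsilon)^{2\nu}\big)$.

**Theorem 2 (Policy value in the pessimistic MDP).** There is an absolute constant $c$ such that, in the setting of Section 3, the following hold with probability at least $1-\delta$ over $G$ and the data.

(a) Every $\pi\in\Pi$ satisfies $\hat J(\pi)\le J(\pi)+\epsilon$.

(b) We have
$$
\hat J(\pi)\ge J(\pi)-\mathbb E\big[\gamma^{T^\pi_{\mathcal U}}\,\big|\,G\big]-8\epsilon
$$
for every $\pi\in\Pi$, $\mathcal U$ and $C$ such that $\pi$ is $C$-covered outside $\mathcal U$, (A) or (B) holds, and
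$$
n\ \ge\ c\,\frac{CM\Lambda H^5d^2\,\ell\,\log(2n/\delta)}{\epsilon^6}.\tag{2}
$$

**Corollary 3 (Suboptimality).** On the same event, every $\pi,\mathcal U,C$ meeting the conditions of (b) satisfy
$$
J(\pi)-J(\pi_{\rm out})\le\epsilon_\pi+9\epsilon+\mathbb E\big[\gamma^{T^\pi_{\mathcal U}}\,\big|\,G\big].
$$
Suppose an unknown $h\in\mathcal H^d$ with $\sum_j\|h_j\|^2\le B^2$ is added to the dynamics before $G$ is drawn. The conclusion still holds with probability $1-\delta$ if the algorithm and (2) use $\delta^2e^{-B^2}$ in place of $\delta$.

Thus the required number of episodes is
$$
\tilde O\Big(\frac{C\ell\,(1+\sigma^{-2})\,H^5d^2}{\epsilon^6}\Big)\ \text{ in (A)},\qquad
\tilde O\Big(\frac{C\ell\,\kappa^2\beta^{2\nu}H^{6+4\nu}d^2}{\epsilon^{6+2\nu}}\Big)\ \text{ in (B)}.
$$
No continuity or stability is asked of $\Psi$, $f^*$, $r$ or the policies. For the product kernels above, the bound in (B) does not depend on $k'$ at all, not even on its amplitude.

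These sample sizes can be far too small to learn the dynamics.

**Proposition 4 (The model stays inaccurate).** Let $\Psi(z,y)=s+y$, $\sigma=1$, and $k=\frac12e^{-|s-s'|^2/2}+\frac12k'$ for any kernel with $k'(z,z)\le1$. Then (A) holds. Yet for every dataset $D$ of at most $3^{d/2}$ records, every policy and every $t\ge1$, the posterior variance satisfies $\mathbb E\,k_D(z_t,z_t)\ge1/4$.

The next result applies to all learners, including those that return policies outside $\Pi$.

**Proposition 5 (Lower bounds).** Let $\gamma=1/2$ and $d=|\mathcal F|=|\mathcal B|=1$.

(a) For every $C\ge1$ and integer $X\ge1$, there is an instance of (A) with $\sigma=1$ and $|\Pi|=2^X$ in which every policy of $\Pi$ is $4C$-covered. With $n\le CX/2$ episodes, every learner loses at least $1/16$ in expectation against the best policy in $\Pi$.

(b) Let $\sigma=0$ and fix any $n$. In each situation below, there is an instance with $k(z,z)\le1$ and $|\Pi|=2$ on which every learner, with probability at least $1/3$, loses at least $1/16$ against a $400$-covered policy of $\Pi$.

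1. The policies are $1$-noisy, but the kernel need not be localizable.
2. The kernel is $(1,1)$-localizable, but the policies need not be noisy.
3. Regime (B) holds with absolute constants, but $G$ is replaced by a worst-case function of RKHS norm at most one.

### 4.2 Computing the Pessimistic MDP

For fixed $\pi,f,D$, the list can be found by simulation. We have $Q_D(h;\tau)=\langle h,T_\tau h\rangle_D$ for an operator $0\preceq T_\tau\preceq I$ of rank at most $H$. By Chebyshev's inequality in Hilbert–Schmidt norm, $O(H/(\theta^2\delta'))$ simulated rollouts estimate $\mathbb E\,T_\tau$ within $\theta/4$, with probability $1-\delta'$.

Stop if the top empirical eigenvalue is at most $3\theta/4$. Otherwise append its eigenvector, which kernel principal component analysis computes. This implements the proof of Lemma 1 with polynomially many simulations and matrix operations. We do not claim that the outer search over $\Pi$ and $\mathcal F$ is efficient.

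## 5 Conclusions

When model error is a Gaussian process of known kernel, and either (A) or (B) holds, an offline learner can compete with the covered policies of a finite class without learning the dynamics. It only has to resolve the uncertainty that many rollouts share. The exponents in $H$ and $1/\epsilon$ are large, and we do not claim they are tight. Sharper rates, unknown kernels and an empirical evaluation remain open.

## A Theoretical Results: Proofs for Section 4

We repeatedly use the fact that Gaussian conditioning formulas remain valid when each query is chosen from earlier outcomes and independent randomness. Write $v_i=v_{D_i}$.

### A.1 Revealment and concentration

**Proof of Lemma 1.** Start with the empty list. While the revealment exceeds $\theta$, append a unit vector $h$ with $\mathbb E_{f,D}Q_D(h;\tau)>\theta/2$, where $\tau$ is executed under the current list. Choosing from a countable dense set makes this measurable.

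Couple the old and new probes. Since $Q_D(h;\tau)\le1$, the new threshold falls below it with conditional probability $Q_D(h;\tau)$. In that case at least one pair of $\tau$ is no longer executed. The expected number of executed pairs therefore drops by more than $\theta/2$. It starts at no more than $H$, so at most $2H/\theta$ vectors are appended. ∎

**Lemma 6 (Low revealment implies concentration).** Draw dynamics $g$ from the posterior $(m_{f,D},k_D)$. If a probe with payoff $R$ has revealment at most $\theta$, then
$$
\Pr\big(|\mathbb E[R\mid g]-\mathbb ER|>\epsilon\big)\le5e^{-\ell}.
$$

*Proof.* Run the probe $K=\lceil8\ell/\epsilon^2\rceil\le9\ell/\epsilon^2$ times, independently given $g$. We show that earlier runs barely change the law of the next one.

*Representation.* Let $W$ consist of $d$ independent isonormal processes on $\mathcal H_D\oplus\mathbb R^{KH}$. Give each query of each run its own basis vector $\iota$ in the second summand. Its centered outcome at $z$ is $W(k_D(z,\cdot)\oplus\sigma\iota)$.

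Within one run, apply Gram–Schmidt to these query vectors. Omit dependent vectors, whose outcomes are already determined. This gives orthonormal vectors $e_t$ and standardized outcomes $u_t=W(e_t)\in\mathbb R^d$. The run is determined by its private randomness and $u=(u_t)$. Also,
$$
\sum_t\langle h\oplus0,e_t\rangle^2=Q_D(h;\tau)\qquad(h\in\mathcal H_D).\tag{3}
$$
Under the unconditional law $P_0$ of a run, each $u_t$ is standard normal given the past. Hence $\mathbb E_0|u|^2\le Hd$.

*Conditioning on earlier runs.* Let $V$ be the span of the query vectors of the first $j<K$ runs, and let $P$ project onto it. Then $\dim V\le KH$. Given those runs,
$$
W(e)=\langle\omega,e\rangle+W'((I-P)e),
$$
where $\omega\in V^d$ is known and $W'$ is a fresh copy of $W$. Let $P_j$ be the resulting law of the next run.

Gram–Schmidt across all runs shows that $\|\omega\|^2$ is bounded, simultaneously for all $j$, by a single $\chi^2_{KHd}$ variable. The bound $\Pr(\chi_q^2>5q)\le e^{-q}$ [19] therefore gives $\|\omega\|^2\le5KHd$ for all $j$, except with probability $e^{-\ell}$. Fix $V$ and $\omega$ satisfying this bound.

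Vectors in $V$ share no noise coordinate with the next run. By (3) and the revealment assumption, $\mathbb E_0\sum_t\langle e,e_t\rangle^2\le\theta\|e\|^2$ for every $e\in V$. Define
$$
x=\sum_t\|Pe_t\|^2,\qquad \alpha_t=\langle\omega,e_t\rangle\in\mathbb R^d.
$$
Summing over an orthonormal basis of $V$, and over the coordinates of $\omega$, yields
$$
\mathbb E_0x\le\theta KH,\qquad \mathbb E_0|\alpha|^2\le5\theta KHd.
$$

*Comparing the laws.* Let $S=I-(\langle Pe_s,Pe_t\rangle)_{s,t}$, so that $(1-x)I\preceq S\preceq I$. On runs with $x\le1/2$, multiplying conditional densities gives the likelihood ratio
$$
Z=\frac{dP_j}{dP_0}=(\det S)^{-d/2}\exp\Big(\tfrac12|u|^2-\tfrac12\langle u-\alpha,S^{-1}(u-\alpha)\rangle\Big),
$$
where $S$ acts on the time index. Since $\det S\le1$ and $S^{-1}\preceq(1+2x)I$,
$$
-\log Z\le x|u|^2+2|u||\alpha|+|\alpha|^2 .
$$
Use $(1-Z)_+\le\min\{1,(-\log Z)_+\}$ and $\min\{1,t\}\le\sqrt t$ on these runs. Bound the indicator of $x>1/2$ by $\sqrt{2x}$. Cauchy–Schwarz then gives
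$$
\mathrm{TV}(P_j,P_0)\le\mathbb E_0\big[\sqrt{2x}+\sqrt x\,|u|+2|u||\alpha|+|\alpha|\big]
\le10Hd\sqrt{\theta K}\le\epsilon/2 .
$$

*Conclusion.* Each payoff thus has conditional mean, given the earlier runs, within $\epsilon/2$ of $\mathbb ER$. By Azuma–Hoeffding, the average payoff is within $\epsilon/4$ of the average of these means, except with probability $2e^{-K\epsilon^2/8}\le2e^{-\ell}$. By Hoeffding's inequality given $g$, it is also within $\epsilon/4$ of $\mathbb E[R\mid g]$, except with probability $2e^{-\ell}$. Adding the three failure probabilities proves the lemma. ∎

### A.2 What the data remove

**Lemma 7 (Shared uncertainty shrinks).** Condition on $G$. Let $p,w$ be positive integers with $b=pw\le i\le n$. With probability at least $1-we^{-p}$,
$$
\int\frac{h^2}{v_{i-b}}\,d\mu\le\frac{2e}{w}\qquad\text{whenever }\|h\|_{D_i}\le1 .
$$

*Proof.* Condition also on $D=D_{i-b}$ and work in $\mathcal H_D$. Let $\psi(z)=k_D(z,\cdot)/\sqrt{v_D(z)}$ and $T=\int\psi\otimes\psi\,d\mu$. Then $\|\psi\|_D\le1$ and $\operatorname{tr}T\le1$. The marked pairs of the next $b$ episodes give independent copies $\psi_1,\dots,\psi_b$. Put
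$$
P_j=\Big(I+\sum_{l\le j}\psi_l\otimes\psi_l\Big)^{-1},\qquad A_j=T^{1/2}P_jT^{1/2}.
$$
If $\|h\|_{D_i}\le1$, then $\langle h,P_b^{-1}h\rangle_D\le1$. For $\sigma>0$ this follows from $v_D\ge\sigma^2$, and for $\sigma=0$ it follows because $h$ vanishes on $D_i$. The integral, which equals $\langle h,Th\rangle_D$, is therefore at most $\|A_b\|$.

The Sherman–Morrison formula gives $P_{j+1}\preceq P_j-\frac12(P_j\psi_{j+1})\otimes(P_j\psi_{j+1})$. Hence
$$
0\preceq A_{j+1}\preceq A_j,\qquad \mathbb E[A_{j+1}\mid\psi_1,\dots,\psi_j]\preceq A_j-\tfrac12A_j^2 .
$$
If $0\preceq A'\preceq A$ and $q\ge1$ is an integer, then $\operatorname{tr}(A'^q)\le\operatorname{tr}(A'A^{q-1})$. Indeed, a unit eigenvector $u$ of $A'$ with eigenvalue $t$ satisfies $\langle u,A^{q-1}u\rangle\ge\langle u,Au\rangle^{q-1}\ge t^{q-1}$.

Thus $Y_q(j)=\mathbb E\operatorname{tr}A_j^q$ obeys
$$
Y_q(j)-Y_q(j+1)\ge\tfrac12Y_{q+1}(j).
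$$
Summing over $w$ steps and using monotonicity gives $Y_{q+1}(j+w)\le(2/w)Y_q(j)$. Since $Y_1(0)\le1$, we obtain $Y_{p+1}(b)\le(2/w)^p$. Markov's inequality gives $\Pr(\|A_b\|>2e/w)\le we^{-p}$. ∎

**Lemma 8 (Plausible models predict alike).** Fix a logger. For $\Delta=f-f^*$, let
$$
x_i(f)=\int\min\{1,|\Delta_{D_i}|^2/v_i\}\,d\mu .
$$
With probability at least $1-3|\mathcal F|e^{-\ell}$, we have $f^*\in\hat{\mathcal F}$, and every $f\in\hat{\mathcal F}$ satisfies $\sum_{i<n}x_i(f)\le26\ell$.

*Proof.* Almost surely $\mathrm{Loss}(f^*)<\infty$. If $Q_\emptyset(\Delta;D_n)=\infty$, then $\mathrm{Loss}(f)=\infty$ and $f$ is discarded.

Process the records in order, omitting those of zero predictive variance. Let $u_l$ be the standardized prediction error under $f^*$, which is conditionally standard normal. Let $\alpha_l$ be the standardized difference between the predictions under $f$ and $f^*$, which is predictable. Put $A=\sum_l|\alpha_l|^2$ and $S=\sum_l\langle u_l,\alpha_l\rangle$. Whenever $Q_\emptyset(\Delta;D_n)$ is finite, it equals $A$, and
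$$
\mathrm{Loss}(f)-\mathrm{Loss}(f^*)=A-2S.
$$

We have $\mathbb E\exp(tS-t^2A/2)\le1$. Apply Markov's inequality at $t=1$ and $t=1/2$. Except with probability $2e^{-\ell}$,
$$
A-2S\ge\max\{-2\ell,\ A/2-4\ell\}.
$$
If this holds for all $f$, then $f^*\in\hat{\mathcal F}$, and $A\le12\ell$ for every $f\in\hat{\mathcal F}$.

Let $X_i$ be the integrand defining $x_i(f)$, evaluated at the marked pair of episode $i+1$. For $f\in\hat{\mathcal F}$, equation (1) and monotonicity of $Q$ give $\sum_iX_i\le A$. Given $G$ and $D_i$, the variable $X_i\in[0,1]$ has mean $x_i(f)$, so the conditional mean of $e^{-X_i}$ is at most $e^{-x_i(f)/2}$. Another application of Markov's inequality gives $\sum_ix_i(f)\le2\sum_iX_i+2\ell$, except with probability $e^{-\ell}$. A union bound over $f$ finishes the proof. ∎

### A.3 Correlations within a rollout

Call $z_0,\dots,z_{H-1}$ *regular* if the following hold.

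- **(R1)** For every $i$, every initial segment $\tau$ and every function $h$, we have $Q_{D_i}(h;\tau)\le M\sum_{z\in\tau}|h(z)|^2/v_i(z)$.
- **(R2)** For every $t<H$, we have $v_n(z_t)\ge e^{-\Lambda}v_0(z_t)$.

**Lemma 9.** Fix $G$ and the dataset. Under (A) or (B), the comparator's rollout is regular with probability at least $1-2\epsilon$.

*Proof.* By the definition of $Q$, (R1) follows from $\Gamma_{D_i}(\tau)\succeq M^{-1}\operatorname{diag}(v_i(z))_{z\in\tau}$. Under (A), this and (R2) always hold, because $\Gamma_{D_i}\succeq\sigma^2I$ and $\sigma^2\le v_i\le1+\sigma^2$.

Under (B), take $\lambda=\epsilon/(\beta H^2)$ and $\lambda'=\epsilon/(2\beta HnL)$. By the density bound and a union bound, with probability at least $1-2\epsilon$ the rollout's pairs are mutually $\lambda$-far and are $\lambda'$-far from all logged pairs. Work on this event.

Let $D=D_i$, and let $\chi_t$ be the cutoff at $z_t$ of radius $\lambda$. Since $|\chi_t|\le1$, multiplication by $\chi_t$ has norm at most $\kappa\lambda^{-\nu}$ on $\mathcal H_D$ as well. For coefficients $c_t$, put
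$$
g=\sum_tc_t\chi_tk_D(z_t,\cdot),\qquad E=\sum_tc_t^2k_D(z_t,z_t).
$$
Then $\|g\|_D\le\kappa\lambda^{-\nu}\sqrt{HE}=\sqrt{ME}$. The reproducing property gives $\langle g,\sum_tc_tk_D(z_t,\cdot)\rangle_D=E$. By Cauchy–Schwarz,
$$
\Big\|\sum_tc_tk_D(z_t,\cdot)\Big\|_D^2\ge E/M.
$$
Adding $\sigma^2|c|^2$ and using $M\ge1$ proves (R1).

For (R2), let $\chi$ be the cutoff at $z=z_t$ of radius $\lambda'$. The function $g=\chi k(z,\cdot)$ vanishes on $D_n$. Therefore
$$
k(z,z)=g(z)\le\|g\|_{D_n}\sqrt{k_{D_n}(z,z)}\le\kappa\lambda'^{-\nu}\sqrt{k(z,z)\,k_{D_n}(z,z)} .
$$
So $k_{D_n}(z,z)\ge e^{-\Lambda}k(z,z)$, which implies (R2). ∎

**Product kernels are localizable.** The RKHS of $k_\nu$ is the Sobolev space $H^\nu(\mathbb R)$ with an equivalent norm. By the Leibniz rule, multiplication by a smooth bump rescaled to radius $\lambda$ has norm at most $\kappa\lambda^{-\nu}$. For any kernel $k$, multiplication by $\chi$ has norm at most $t$ if and only if $(t^2-\chi(z)\chi(z'))k(z,z')$ is positive semidefinite [20]. By the Schur product theorem, this property survives multiplication by any kernel $k'$.

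### A.4 Proofs of Theorem 2 and Corollary 3

**Auxiliary probes.** Fix $\pi,f,i$, and put $D=D_i$ and $\Delta=f-f^*$. Define a probe as in Definition 3, with three halting rules:

1. the list built for $(\pi,f^*,D)$;
2. the list built for $(\pi,f,D)$;
3. a rule that halts before any execution that would make $Q_D(\Delta_D;\tau)>\epsilon^2$.

Call its payoff $R_{\pi,f,i}$. It executes an initial segment of what the first list alone would allow. Its revealment under $(f^*,D)$ is therefore at most $\theta$.

The predictive laws under $(f^*,D)$ and $(f,D)$ have the same conditional variances. Their one-step Kullback–Leibler divergence is half the increment of $Q_D(\Delta_D;\tau)$. By the third rule, the divergence between the two laws of the probe is at most $\epsilon^2/2$. Extra halting can only lower the payoff, so Pinsker's inequality gives
$$
\hat J(\pi,f,i)\ge\mathbb E_{f,D}R_{\pi,f,i}\ge\mathbb E_{f^*,D}R_{\pi,f,i}-\epsilon/2.\tag{4}
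$$

**The good event.** Generate a dataset for every logger in $\mathcal B$. For a fixed logger, the posterior of the true dynamics given $D_i$ is $(m_{f^*,D_i},k_{D_i})$. Apply Lemma 6 to all the auxiliary probes and to the pessimistic MDPs for $f^*$. Apply Lemma 8 as well. Over all loggers, the total failure probability is at most
$$
13n|\mathcal F||\Pi||\mathcal B|e^{-\ell}=\delta/2.
$$
These conclusions then hold for the selected logger.

For that logger, condition on $G$ and apply Lemma 7 with $p=\lceil\log(2n^3/\delta)\rceil$ to all admissible $i,w\le n$. This fails with probability at most $n^3e^{-p}\le\delta/2$. Fix $G$ and data for which all these conclusions hold. The probabilities below refer to a fresh rollout in the realized system.

**Part (a).** The true expected payoff of a halted rollout is at most $J(\pi)$. Lemma 6 gives $\hat J(\pi,f^*,i)\le J(\pi)+\epsilon$ for every $i$. Since $f^*\in\hat{\mathcal F}$, part (a) follows.

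**Part (b).** Fix $\pi,\mathcal U,C$ as in the statement, and fix $f\in\hat{\mathcal F}$. Set
$$
w=\Big\lceil\frac{60\,CMH^2}{\theta\epsilon}\Big\rceil,\qquad b=pw.
$$
For a large enough absolute constant $c$, condition (2) implies
$$
n-b\ge\max\Big\{\frac{bH\Lambda}{\epsilon},\ \frac{26\,\ell\,CMH}{\epsilon^3}\Big\}.\tag{5}
$$

Run $\pi$ without halting and let $\tau=(z_0,\dots,z_{N-1})$. Let $\mathcal E$ be the event that $N<H$, $N<T^\pi_{\mathcal U}$, and the rollout is regular. By Lemma 9,
$$
\Pr(\mathcal E^c)\le\mathbb E\gamma^{T^\pi_{\mathcal U}}+3\epsilon.
$$
Coverage and $H\ge1/(1-\gamma)$ give, for every $\phi\ge0$,
$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{z\in\tau}\phi(z)\Big]\le CH\int\phi\,d\mu.\tag{6}
$$
Choose $i$ uniformly from $\{b,\dots,n-1\}$, independently of the rollout. We bound three further events inside $\mathcal E$.

*A variance drop.* Say that a drop occurs if $v_{i-b}(z)>e\,v_i(z)$ for some $z\in\tau$. The variances decrease with $i$. By (R2), a given $z$ causes at most $\Lambda$ drops in each residue class of $i$ modulo $b$. By (5), the probability of a drop is at most $Hb\Lambda/(n-b)\le\epsilon$.

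*Halting by a list, with no drop.* The two lists contain at most $4H/\theta$ vectors. A vector $h$ triggers with conditional probability $Q_{D_i}(h;\tau)$. By (R1) and the absence of a drop, this is at most $eM\sum_{z\in\tau}h(z)^2/v_{i-b}(z)$. Equation (6) and Lemma 7 bound the total probability by
$$
\frac{4H}{\theta}\cdot eM\cdot CH\cdot\frac{2e}{w}\le\epsilon .
$$

*Halting by the third rule.* By (R1), this requires
$$
\sum_{z\in\tau}\min\{1,|\Delta_{D_i}(z)|^2/v_i(z)\}\ge\epsilon^2/M.
$$
Markov's inequality, (6), Lemma 8 and (5) bound its probability by
$$
\frac{M}{\epsilon^2}\cdot CH\cdot\frac{26\ell}{n-b}\le\epsilon .
$$

On $\mathcal E$, if none of these three events occurs, then $R_{\pi,f,i}=r(z_N)$. Hence some $i$ satisfies
$$
\mathbb E[R_{\pi,f,i}\mid G,D_n]\ge J(\pi)-\mathbb E\gamma^{T^\pi_{\mathcal U}}-6\epsilon.
$$
Lemma 6 and (4) now give $\hat J(\pi,f,i)\ge J(\pi)-\mathbb E\gamma^{T^\pi_{\mathcal U}}-8\epsilon$. Since $f\in\hat{\mathcal F}$ was arbitrary, part (b) follows. ∎

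**Proof of Corollary 3.** By (a), $J(\pi_{\rm out})\ge\hat J(\pi_{\rm out})-\epsilon\ge\hat J(\pi)-\epsilon_\pi-\epsilon$. Now apply (b).

For the second claim, the Cameron–Martin formula shows that the law of $h+G$ has a density with respect to that of $G$, with second moment at most $e^{B^2}$. The data have the same conditional law given the realized dynamics. By Cauchy–Schwarz, a failure probability of $\delta^2e^{-B^2}$ becomes at most $\delta$. ∎

### A.5 Proofs of Propositions 4 and 5

**Proof of Proposition 4.** Posterior variance is the smallest mean squared error of a linear predictor, so removing $k'/2$ cannot increase it. Since $\sigma=1$,
$$
k_D(z,z)\ge\tfrac12-\tfrac14\sum_{s'\in D}e^{-|s-s'|^2}.
$$
Given $G$ and the past, $s_t$ is Gaussian with identity covariance. Each exponential therefore has expectation at most $3^{-d/2}$. ∎

**Proof of Proposition 5(a).** The initial state $x$ is uniform on $\{1,\dots,X\}$ and the actions are $\pm1$. Let $f^*=0$ and $G(x,a)=a\xi_x$, with independent standard normal $\xi_x$. The next state $(x,y)$ is absorbing and has reward $\mathbf 1\{y>0\}$. Initial states have no reward, and $G$ vanishes at all other states. The class $\Pi$ contains all maps from $x$ to a first action.

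With probability $1/C$, the logger plays two uniformly random actions and marks one of the two steps uniformly. Otherwise it queries a dummy state. Every policy in $\Pi$ is then $4C$-covered.

In expectation, at least half of the states $x$ are absent from the data. At such a state, any learner obtains $y>0$ with probability $1/2$. The policy $a=\operatorname{sign}\xi_x$ does so with probability $3/4$, and is optimal at every $x$. The expected loss is at least $\gamma\cdot\frac12\cdot\frac14=\frac1{16}$. ∎

**Proof of Proposition 5(b).** One construction serves all three cases.

*The system.* A state holds a phase, an address $x\in\{1,\dots,X\}$, a bet in $\{\pm1\}$, and a register $u\in\mathbb R$. Actions are $(a^1,a^2)\in[0,1]\times\{\pm1\}$. Every step preserves $x$ and adds the outcome to $u$. Take $f^*=0$ and independent $\vartheta\sim\mathcal N(0,1)$ and $\xi_x\sim\mathcal N(0,V)$. The outcomes form a Gaussian process $G_0$ with finite-rank kernel $k_0$:

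| Phase | Outcome $G_0$ | Next phase |
|---|---|---|
| real | $\xi_x+\vartheta$ | middle |
| decoy | $\xi_x$ | middle |
| middle | $-\xi_x$ | end |
| end | $0$ | end |

The first step sets the bet to $a^2$, and the bet never changes afterward. The reward is one exactly when the phase is end and the bet has the sign of $u$. Initially $x$ is uniform, and the phase is real or decoy with equal probability. The initial register $u_0$ is uniform on $[-0.1,0.1]$ in the real phase and on $[-3,3]$ in the decoy phase. The final register is $u_0+\vartheta$ or $u_0$, respectively.

The policies $\pi_\pm$ draw $a^1$ uniformly. They bet $\pm1$ in the real phase and $\operatorname{sign}u_0$ in the decoy phase, and later play $a^2=1$.

*The logger.* It starts from the initial distribution and acts uniformly. After a real start, it records and marks one step. After a decoy start, it records three steps and marks one uniformly.

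*Coverage.* Suppose $|\vartheta|<2.9$. Center the register by $\xi_x$ in the middle phase. In the middle and end phases, either policy gives the register a density supported on $[-3,3]$ and bounded by $(5+\frac16)/2$. For each bet and each $a^2$, the corresponding density of $\mu$ is $\frac16\cdot\frac16\cdot\frac14$. The ratio is at most $372$, and it is smaller in the initial phases. Both policies are thus $400$-covered.

*Indistinguishability.* With probability at least $1-n^2/X$, all logged addresses are distinct. In that case $\vartheta$ enters the data only through at most $n$ values $\xi_x+\vartheta$, whose masks $\xi_x$ appear nowhere else. As $X,V\to\infty$, the joint law of $\vartheta$ and the data approaches a product law in total variation.

Let $q$ be the probability that the learned policy bets $+1$ after a real start. It depends only on the data and the learner's randomness. Since $\Pr(0.1<\vartheta<2.9)>0.45$, for large $X$ and $V$ one of the following occurs with probability at least $0.4$:
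$$
\{q\le\tfrac12,\ 0.1<\vartheta<2.9\}\qquad\text{or}\qquad\{q>\tfrac12,\ -2.9<\vartheta<-0.1\}.
$$
Then $\pi_{\operatorname{sign}\vartheta}$ always wins, while the learner loses on at least half of the real starts. The gap is at least $\gamma^2/4=1/16$.

*The three cases.* Rescaling $G_0$ and the register together does not change the problem, so we may assume $k_0(z,z)\le1$. This proves case 1.

For case 2, restrict the action space to $a^1=0$. The kernel is then $(1,1)$-localizable with $\chi=1$.

For case 3, use the kernel $k_0\,k_\nu(a^1-a'^1)$ with $\nu=1$. Its RKHS contains $G_0$ almost surely, since $k_0$ has finite rank and constants belong to $H^1([0,1])$. Keeping this kernel fixed, shrink $G_0$ and the register until $\|G_0\|\le1$ with probability at least $0.99$. By averaging, every learner fails with probability at least $1/3$ on some fixed function in the unit ball. ∎
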